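# Limited-precision stochastic rounding with one fresh random bit per operation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Limited-precision stochastic rounding (SR) adds an $r$-bit random word to the digits it discards. Its error analysis assumes independent words and suggests $r\approx(\log_2 n)/2$ for sums of length $n$, at a cost of about $(n\log_2 n)/2$ random bits. We ask how many of these bits must be fresh if the generator cannot see the data. We construct an explicit generator that reads one fresh bit per rounding and keeps $\mathcal O((r+\log(n/\varepsilon))\log n)$ bits of randomly seeded state. For every algorithm with at most $n$ roundings, the joint distribution of all computed values is within $\mathcal O(\varepsilon)$, in total variation, of that obtained with independent words. No computational assumption is made. The rate of one bit is optimal. If such a generator uses only $(1-\delta)n$ bits in all, and $nu\le 1/4$ for the unit roundoff $u$, then some well-conditioned sum with adaptively chosen terms has expected relative error of order at least $\delta nu$. More generally, for any algorithm and any supply of at most one fresh bit per rounding, we determine the necessary state size to within $\mathcal O(\log(nr/\varepsilon))$ bits, allowing an additional distance $\mathcal O(\varepsilon)$. The generator attaining this last bound is not explicit.

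**MSC classification** 65G50, 65C10, 68W20.

## 1. Introduction

Stochastic rounding (SR) chooses at random between the two floating-point neighbors of a number. Its errors tend to cancel, and many worst-case bounds of order $nu$ can be replaced by probabilistic bounds of order $\sqrt n\,u$ [1, 2]. The price is a supply of random bits. Current NVIDIA and AMD instructions receive these bits as an operand [6, sect. 6], typically from a generator that knows nothing about the numbers being rounded.

El Arar, Fasi, Filip, and Mikaitis [4] modeled such hardware by the operator $\mathrm{SR}_{p,r}$, which rounds to precision $p$ using an $r$-bit random word. For sums and inner products they proved bounds proportional to $\sqrt n\,u_p+nu_{p+r}$, where $u_p=2^{1-p}$, and they proposed the choice $r=\lceil(\log_2 n)/2\rceil$. The analysis has been extended to Horner's rule and pairwise summation [5], and the bias of other few-bit variants is studied in [7].

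In this analysis $r$ is both the width of a word and the amount of new randomness per operation. The two need not coincide. A rounding has only two outcomes, so it reveals at most one bit of information about its word. Can the rest be used again, by a generator that does not know what was revealed?

The problem is well understood when the sampler sees the data. Comparing bits lazily costs at most two bits on average [12], and recycling methods approach the entropy of the outcomes [3, 8]. These methods adapt the consumption of bits, or the state of the generator, to each operation.

For generators that do not see the data, several results from complexity theory apply.

- Nisan's generator [14] needs few random bits for algorithms with little memory, but its state grows with the memory of the algorithm.
- The generator for block decision trees of Hoza and Klivans [10] covers all algorithms, with a seed of $\mathcal O(n)$ bits for the parameters of interest here.
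- The recycling method of Impagliazzo and Zuckerman [11], applied to blocks of $B$ roundings, uses $1+\mathcal O(\log(n/\varepsilon)/B)$ fresh bits per rounding and $\mathcal O(Br)$ bits of state. For the best $B$, this bound on the total exceeds $n$ by about $\sqrt n$.

We reduce the total to $n+\mathcal O(\log^2 n)$ when $r=\mathcal O(\log n)$ and $1/\varepsilon$ is polynomial in $n$. The state is polylogarithmic, and exactly one bit is read per rounding. To our knowledge, no earlier data-independent generator achieves this for all algorithms. Our contributions are as follows.

- In Section 3, we construct the generator and bound its effect on any algorithm in terms of one quantity, which we call the backlog.
- In Section 4, we show that one fresh bit per rounding preserves every probabilistic bound for $\mathrm{SR}_{p,r}$, up to a small additional failure probability. Less than one bit suffices if all the numbers being rounded are close to floating-point numbers.
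- In Section 5, we prove lower bounds on the supply and on the state. They show that knowing the algorithm and seeing the data saves only $\mathcal O(\log(nr/\varepsilon))$ bits of state over our nonexplicit generator, up to an additional distance $2\varepsilon$.

The proofs build on known ideas. Mapping the contents of a shift register to output symbols, and counting runs on which two registers agree, come from trellis coding [15, 16]. The use of likelihood ratios and the counting argument in Theorem 3 follow Han and Verdú [9]. We also use Nisan's hashing scheme [14] and Newman's sampling argument [13]. Nisan's theorem does not apply as it stands, because the algorithm may have unlimited memory and the likelihood ratios can be exponentially large. Lemma 4 deals with these two difficulties.

## 2. Notation and definitions

### 2.1. Probability

We write $x_+=\max\{x,0\}$. The total variation distance between two distributions on a finite set is
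$$
d_{\rm TV}(P,Q)=\max_A|P(A)-Q(A)|=\sum_d\bigl(Q(d)-P(d)\bigr)_+ .
$$
The binary entropy function $H_2(q)=-q\log_2q-(1-q)\log_2(1-q)$ is concave, so $H_2(q)\ge1-2|q-1/2|$.

**Lemma 1** (Hoeffding's and Ville's inequalities). *The average of $G$ independent random variables with values in $[0,1]$ exceeds its mean by $\delta$ with probability at most $e^{-2G\delta^2}$. A nonnegative supermartingale that starts at $1$ ever exceeds $z>0$ with probability at most $1/z$.*

We identify $\{0,1\}^v$ with the field $\mathbb F_{2^v}$. If $\alpha$ and $\beta$ are independent and uniform in this field, then the values $\alpha x+\beta$, for $x\in\mathbb F_{2^v}$, are uniform and pairwise independent.

### 2.2. Floating-point arithmetic

Let $\mathcal F$ be the binary floating-point system of precision $p$, with unbounded exponent range, and let $u_p=2^{1-p}$. For $2^e\le|x|<2^{e+1}$ we put $\mathrm{ulp}(x)=2^eu_p$. We use the notation $\gamma_n(u)=(1+u)^n-1$ and $\kappa(a)=\sum_i|a_i|/|\sum_ia_i|$.

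### 2.3. Stochastic rounding

A *word* is an element of $\Omega=\{0,2^{-r},\dots,1-2^{-r}\}$, where $r\ge1$.

**Definition 1** (limited-precision SR). For $x\ne0$ and $\omega\in\Omega$, let
$$
\mathrm{SR}_{p,r}(x;\omega)=\operatorname{sign}(x)\,\mathrm{ulp}(x)\left\lfloor \frac{|x|}{\mathrm{ulp}(x)}+\omega\right\rfloor ,
$$
and let $\mathrm{SR}_{p,r}(0;\omega)=0$. If $\theta$ is the fractional part of $|x|/\mathrm{ulp}(x)$, with $\theta=0$ for $x=0$, we call $\lfloor\theta+\omega\rfloor\in\{0,1\}$ the *decision*.

For uniform $\omega$, this is the operator of [4].

**Definition 2** (algorithm). An *algorithm* performs $n$ roundings with words $\omega_1,\dots,\omega_n$. The $t$th number to be rounded is an arbitrary function of the earlier decisions $d_1,\dots,d_{t-1}$.

The input is regarded as part of the algorithm, and the string $d=(d_1,\dots,d_n)$ determines every computed value. Nonlinear operations, branches, and unlimited memory are allowed. Other randomness, such as the choice of minibatches, can be handled by conditioning, provided that it is independent of the words. We append exact operations when necessary, and in Sections 3 and 4 we assume that the number of roundings is $n=2^J\ge2$.

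We denote by $Q$ the distribution of $d$ for independent uniform words. A *box* is a sequence $I=(I_1,\dots,I_n)$ of nonempty initial or final segments of $\Omega$, and we write $q_t=2^{-r}|I_t|$. Every $d$ with $Q(d)>0$ has a box $I(d)$, in which $I_t$ is the set of words that give $d_t$ after $d_1,\dots,d_{t-1}$. The algorithm produces $d$ if and only if $\omega_t\in I_t$ for all $t$. In particular, $Q(d)=\prod_tq_t$.

**Definition 3** (generator). A *supply* is a sequence $c_1,\dots,c_n\in\{0,1\}$, with partial sums $C_t$ and $C_0=0$. A *generator* has a state of $\sigma$ bits, whose initial value, the *seed*, is uniformly random. At step $t$ it receives $c_t$ fresh fair bits, outputs $\omega_t$, and updates its state.

The generator is *oblivious* if the word and the new state are functions only of $t$, the old state, and the fresh bit. It has *feedback* if they may also depend on the algorithm and on $d_1,\dots,d_{t-1}$.

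The counter $t$, read-only tables, and scratch space are not counted in $\sigma$. We denote by $P$ the distribution of $d$ when the words come from the generator.

**Definition 4** (backlog). The *backlog* of a box is
$$
\Lambda(I)=\max_{0\le i\le j\le n}\ \sum_{t=i+1}^{j}\Bigl(\log_2\frac1{q_t}-c_t\Bigr)\ \ge0 .
$$
For an algorithm, $\Lambda$ denotes the random variable $\Lambda(I(d))$.

The backlog is the largest amount by which the information in a stretch of decisions exceeds the supply during that stretch.

**Remark 1.** Some approximation is unavoidable. Algorithms with fixed fractional parts $\theta_t$ determine the joint distribution function of the words. An oblivious generator with $P=Q$ for all algorithms must therefore output independent uniform words, which takes $nr$ bits.

**Remark 2.** Simply overlapping the words does not work. Suppose that $r\ge2$ and that $\omega_t=0.b_tb_{t-1}\dots b_{t-r+1}$ in binary, for fair bits $b_t$. A rounding with $\theta=1/2$ at step $t-1$ reveals $b_{t-1}$. A rounding with $\theta=1/4$ at step $t$ then has decision $1$ with conditional probability $b_{t-1}/2$, instead of $1/4$.

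## 3. Properties of the shift-register generator

Throughout this section, we fix a supply, $\ell\ge0$, and $0<\varepsilon<1$. We set
$$
m=\lceil \ell+2\log_2(n/\varepsilon)\rceil+5,\qquad N=2^m,\qquad v=\max\{m,r\},\qquad w=58v. \tag{1}
$$
Note that $N\ge32n^2/\varepsilon^2$ and $N\ge2^{\ell+1}$.

A *key* is a string $k\in\{0,1\}^w$. Its first $2v$ bits specify $\alpha,\beta\in\mathbb F_{2^v}$. For $X\in\{0,1\}^m$, padded with zeros, let $F_k(X)$ be the word whose binary digits are the first $r$ bits of $\alpha X+\beta$. For a uniform key, the words $F_k(X)$ are uniform and pairwise independent.

**Definition 5** (shift-register generator). Let $b_1,b_2,\dots$ be independent fair bits. The first $m$ belong to the seed and the others are the fresh bits. Given keys $k_1,\dots,k_n$ independent of these bits, the generator outputs
$$
\omega_t=F_{k_t}(X_t),\qquad X_t=(b_{C_t+1},\dots,b_{C_t+m}).
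$$

Thus each word is a hash of the $m$ most recent bits. For a box $I$, define
$$
L_{i,j}=\mathbb E_b\prod_{t=i+1}^{j}\frac{\mathbf 1[F_{k_t}(X_t)\in I_t]}{q_t},\qquad L=L_{0,n}.
$$
These quantities are functions of the keys. If $I=I(d)$, then $L=P(d\mid k_1,\dots,k_n)/Q(d)$. By the convexity of $x\mapsto(1-x)_+$, every algorithm satisfies
$$
d_{\rm TV}(P,Q)\le Q(\Lambda>\ell)+\max_{I:\ \Lambda(I)\le\ell}\ \mathbb E_{\rm keys}(1-L)_+ . \tag{2}
$$
The last term does not involve the algorithm, so it is enough to study one box at a time. We begin with independent keys.

**Lemma 2.** *Let $\Lambda(I)\le\ell$, and let the keys be independent and uniform. For all $0\le i\le j\le n$,*
$$
\mathbb E(L_{i,j})=1,\qquad \mathbb E(L_{i,j}^2)\le1+\varepsilon^2/8 .
$$

*Proof.* Each factor in the definition of $L_{i,j}$ has mean $1$ over its key, which gives the first claim.

Let $b'$ be an independent copy of $b$, with registers $X_t'$, and let $\mathcal T=\{t:i<t\le j,\ X_t=X_t'\}$. Pairwise independence gives
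$$
\mathbb E(L_{i,j}^2)=\mathbb E_{b,b'}\prod_{t\in\mathcal T}q_t^{-1}.
$$
Split $\mathcal T$ into maximal runs of consecutive indices. A run $\{f,\dots,g\}$ forces $b$ and $b'$ to agree at the $m+C_g-C_f$ positions $C_f+1,\dots,C_g+m$. Different runs involve disjoint sets of positions. Otherwise, the registers at all the intermediate times would also agree, contrary to maximality.

Any given value of $\mathcal T$ therefore has probability at most the product of $2^{-m-(C_g-C_f)}$ over its runs. The bound on the backlog gives
$$
\prod_{t=f}^gq_t^{-1}\le2^{\ell+C_g-C_{f-1}}\le2^{\ell+1+C_g-C_f}.
$$
Each run thus contributes a factor of at most $2^{\ell+1-m}$. There are at most $n^2$ possible runs, and summing over all sets of runs yields
$$
\mathbb E(L_{i,j}^2)\le(1+2^{\ell+1-m})^{n^2}\le e^{\varepsilon^2/16}\le1+\varepsilon^2/8 .\qquad\square
$$

Independent keys would cost more than the words they replace. We derive them from a short seed by the scheme of [14]. Let $z$ be uniform in $\mathbb F_{2^w}$, and let $h_1,\dots,h_J$ be independent uniform maps of the form $h_j(z)=\alpha_jz+\beta_j$ on this field. Writing $t-1=\sum_{j=1}^Jt_j2^{j-1}$ with $t_j\in\{0,1\}$, we set
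$$
k_t=h_1^{t_1}\circ\dots\circ h_J^{t_J}(z), \tag{3}
$$
where $h_j^0$ is the identity. This takes $(2J+1)w$ random bits.

To analyze (3), we need a lemma on perturbed matrix products. We denote by $\|A\|$ the sum of the absolute values of the entries of $A$. This norm is submultiplicative and satisfies $\|A\otimes A\|=\|A\|^2$.

A *block* is a set $B=\{i2^j+1,\dots,(i+1)2^j\}\subseteq[n]=\{1,\dots,n\}$. If $j\ge1$, we denote its first and second halves by $B'$ and $B''$. There are $n-1$ blocks with $j\ge1$.

**Lemma 3.** *Let $\bar Y_1,\dots,\bar Y_n$ be square matrices such that $\|\bar Y_{i+1}\cdots\bar Y_j\|\le K$ for all $0\le i\le j\le n$, the empty product included. Define*
$$
Y_{\{t\}}=\bar Y_t,\qquad Y_B=Y_{B'}Y_{B''}+E_B .
$$
*If $\sum_B\|E_B\|\le\eta$ and $K\eta\le1/2$, then every block satisfies $\|Y_B-\prod_{t\in B}\bar Y_t\|\le2K^2\eta$, where the product is taken in increasing order of $t$.*

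*Proof.* Expanding the recursion expresses $Y_B$ as a sum over all families of disjoint blocks $B_1,\dots,B_i\subseteq B$ of size at least two. The term of a family is $\prod_{t\in B}\bar Y_t$ with the factors belonging to each $B_l$ replaced by $E_{B_l}$. Its norm is at most $K^{i+1}\prod_l\|E_{B_l}\|$. The nonempty families contribute at most $\sum_{i\ge1}K^{i+1}\eta^i\le2K^2\eta$. $\square$

**Lemma 4.** *If $\Lambda(I)\le\ell$ and the keys are given by (3), then $\mathbb E(1-L)_+\le\varepsilon$.*

*Proof.* We write $L$ as a matrix product, discard the partial products that are too large, and compare the first two moments of what remains with those in Lemma 2. Inequalities between matrices are entrywise.

*Matrix form.* Let $\Pi_t$ be the $N\times N$ transition matrix from $X_{t-1}$ to $X_t$, and put
$$
A_t(k)=\Pi_t\operatorname{diag}\bigl(\mathbf 1[F_k(X)\in I_t]/q_t\bigr)_{X\in\{0,1\}^m}.
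$$
Since every $X_i$ is uniform, $L_{i,j}=\|A_{i+1}(k_{i+1})\cdots A_j(k_j)\|/N$. Moreover, $\|A_t(k)\|\le N/q_t\le N2^{\ell+1}\le N^2$.

For a uniform key, $\mathbb E(A_t)=\Pi_t$. Let $\bar S_t=\mathbb E(A_t\otimes A_t)$. Stochasticity and Lemma 2 give
$$
\|\Pi_{i+1}\cdots\Pi_j\|=N,\qquad \|\bar S_{i+1}\cdots\bar S_j\|\le N^2(1+\varepsilon^2/8)\le 2N^2 . \tag{4}
$$

*Truncation.* Put $W_{\{t\}}(z)=A_t(z)$. For a block of size $2^j\ge2$, define
$$
V_B(z)=W_{B'}(z)\,W_{B''}(h_j(z)),\qquad W_B(z)=V_B(z)\,\mathbf 1\bigl[\|V_B(z)\|\le N^5\bigr].
$$
These matrices depend on no maps other than $h_1,\dots,h_j$. They satisfy $\|W_B\|\le N^5$ and $\|V_B\|\le N^{10}$. All the matrices are nonnegative, so (3) implies
$$
0\le\tilde L:=\|W_{[n]}(z)\|/N\le L .
$$

*Choice of the maps.* Let $M_B=\mathbb E_z(W_B)$ and $S_B=\mathbb E_z(W_B\otimes W_B)$, and put
$$
D_B=\mathbb E_z(V_B)-M_{B'}M_{B''},\qquad \tilde D_B=\mathbb E_z(V_B\otimes V_B)-S_{B'}S_{B''}.
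$$
Condition on $h_1,\dots,h_{j-1}$, where $|B|=2^j$. As a function of $h_j$, an entry of $\mathbb E_z(V_B\otimes V_B)$ is the average of $2^w$ pairwise independent random variables with values in $[0,N^{20}]$. Its mean is the corresponding entry of $S_{B'}S_{B''}$.

Each of the $N^4$ entries of $\tilde D_B$ therefore has expected absolute value at most $N^{20}2^{-w/2}\le N^{-9}$. Hence $\mathbb E\|\tilde D_B\|\le N^{-5}$, and the same argument gives $\mathbb E\|D_B\|\le N^{-5}$. By Markov's inequality,
$$
\sum_B\bigl(\|D_B\|+\|\tilde D_B\|\bigr)\le N^{-4} \tag{5}
$$
holds except with probability $2n/N\le\varepsilon/2$. From now on we fix maps that satisfy (5).

*Second moment.* Define $S^*_{\{t\}}=\bar S_t$ and $S^*_B=S^*_{B'}S^*_{B''}+\operatorname{abs}(\tilde D_B)$, with absolute values taken entrywise. By induction,
$$
0\le S_B\le\mathbb E_z(V_B\otimes V_B)\le S_B^* .
$$
Lemma 3, with $K=2N^2$ and $\eta=N^{-4}$, and (4) give
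$$
\mathbb E_z\|V_B\|^2\le\|S_B^*\|\le N^2(1+\varepsilon^2/8)+8\le2N^2 . \tag{6}
$$
In particular, $\mathbb E_z(\tilde L^2)\le1+\varepsilon^2/8+8/N^2$.

*First moment.* We have $M_B=M_{B'}M_{B''}+D_B-\mathbb E_z(V_B-W_B)$. By (6),
$$
\|\mathbb E_z(V_B-W_B)\|\le N^{-5}\,\mathbb E_z\|V_B\|^2\le2N^{-3}.
$$
The norms of all the perturbations add up to at most $N^{-4}+2nN^{-3}\le N^{-2}/8$. Lemma 3, with $K=N$, gives $\|M_{[n]}-\Pi_1\cdots\Pi_n\|\le1/4$. It follows that $\mathbb E_z(\tilde L)\ge1-1/(4N)$.

Combining the two moments, we obtain
$$
\mathbb E_z(1-\tilde L)^2\le\frac{\varepsilon^2}8+\frac8{N^2}+\frac1{2N}\le\frac{\varepsilon^2}8+\frac1N\le\frac{\varepsilon^2}4 .
$$
Thus $\mathbb E_z(1-L)_+\le\mathbb E_z|1-\tilde L|\le\varepsilon/2$. Since $(1-L)_+\le1$, the maps that violate (5) contribute at most another $\varepsilon/2$. $\square$

We can now prove the main result.

**Theorem 1.** *Let $n=2^J\ge2$, $r\ge1$, $\ell\ge0$, and $0<\varepsilon<1$, and let $m$ be as in (1). For any supply, there are oblivious generators such that every algorithm with $n$ roundings satisfies*
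$$
d_{\rm TV}(P,Q)\le Q(\Lambda>\ell)+\varepsilon . \tag{7}
$$

*(a) The explicit generator of Definition 5 with the keys (3) satisfies (7). It has $\sigma=m+58(2J+1)\max\{m,r\}$ and performs at most $J+1$ field multiplications per word.*

*(b) Some generator that reads its keys from a fixed table satisfies (7) with $\sigma=m+\lceil\log_2(2(r+1)n/\varepsilon^2)\rceil$.*

*Proof.* Part (a) follows from (2) and Lemma 4.

For part (b), let $G=2^{\sigma-m}\ge2(r+1)n/\varepsilon^2$, and draw $G$ sequences of independent uniform keys. For a box with $\Lambda(I)\le\ell$, Lemma 2 gives $\mathbb E(1-L)_+\le\varepsilon/2$. By Hoeffding's inequality, the average of $(1-L)_+$ over the $G$ sequences exceeds $\varepsilon$ with probability at most $e^{-G\varepsilon^2/2}\le e^{-(r+1)n}$.

There are at most $2^{(r+1)n}$ boxes, so some table of $G$ sequences works for all boxes with $\Lambda(I)\le\ell$. We fix this table, use $\sigma-m$ seed bits to select a sequence, and apply (2). $\square$

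## 4. Error analysis of algorithms with recycled random bits

### 4.1. General algorithms

To apply Theorem 1 we need a bound on the backlog. For $0<\rho\le1$, the *supply of rate $\rho$* is $c_t=\lfloor\rho t\rfloor-\lfloor\rho(t-1)\rfloor$.

**Theorem 2.** *Let $0<\phi\le1/2$ and $0<\rho,\tau\le1$ satisfy*
$$
\phi^{1-\tau}+(1-\phi)^{1-\tau}\le2^{\tau\rho}. \tag{8}
$$
*Use either generator of Theorem 1 with the supply of rate $\rho$ and $\ell=1+\tau^{-1}\log_2(n/\varepsilon)$. Suppose that, under $Q$, one of the two decisions at each step always has conditional probability at most $\phi$. Then $d_{\rm TV}(P,Q)\le2\varepsilon$.*

*In particular, taking $\phi=1/2$ and $\rho=\tau=1$, one fresh bit per rounding gives $d_{\rm TV}(P,Q)\le2\varepsilon$ for every algorithm. The state then has $\mathcal O((r+\log(n/\varepsilon))\log n)$ bits for the explicit generator and $\mathcal O(\log(nr/\varepsilon))$ bits for the nonexplicit one.*

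*Proof.* Under $Q$, the conditional expectation of $q_t^{-\tau}$ given $d_1,\dots,d_{t-1}$ is the sum of $q^{1-\tau}$ over the nonzero probabilities $q$ of the two decisions. The function $q^{1-\tau}+(1-q)^{1-\tau}$ is nondecreasing on $(0,1/2]$, so this sum is at most $2^{\tau\rho}$ by (8). For each $i$, the process
$$
Z_j^{(i)}=\prod_{t=i+1}^jq_t^{-\tau}2^{-\tau\rho},\qquad j\ge i,
$$
is therefore a nonnegative supermartingale that starts at $1$.

Since $C_j-C_i>\rho(j-i)-1$, the event $\Lambda>\ell$ implies that $Z_j^{(i)}>2^{\tau(\ell-1)}=n/\varepsilon$ for some $i<j$. Ville's inequality and a union bound over the $n$ values of $i$ give $Q(\Lambda>\ell)\le\varepsilon$. The result follows from (7). $\square$

**Remark 3.** The derivative of $\log_2(\phi^{1-\tau}+(1-\phi)^{1-\tau})$ at $\tau=0$ is $H_2(\phi)$. Condition (8) therefore holds for some $\tau>0$ whenever $\rho>H_2(\phi)$.

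If $\phi$ is a multiple of $2^{-r}$, the hypothesis on the decisions holds whenever each number $x$ being rounded lies within $\phi\,\mathrm{ulp}(x)$ of $\mathcal F$. This is the case for small parameter updates, which stagnate under round-to-nearest. Such updates need wide words but few fresh bits. For example, $\phi=2^{-10}$, $\tau=1/2$, and $\rho=3/32$ satisfy (8).

### 4.2. Recursive summation and inner products

By Theorem 2, a statement about the computed values that holds with probability $1-\lambda$ for independent words holds with probability at least $1-\lambda-2\varepsilon$ for our generator. We record this for the bounds of [4].

**Corollary 1.** *Let $0<\lambda<1$ and $a,a'\in\mathcal F^\nu$, and use the generator of Theorem 2 with one fresh bit per rounding and $n\ge2\nu$. If $y=\sum_ia_i\ne0$ is computed by recursive summation, then*
$$
\frac{|\hat y-y|}{|y|}\le\kappa(a)\Bigl(\sqrt{u_p\gamma_{2(\nu-1)}(u_p)\ln(2/\lambda)}+\gamma_{\nu-1}(u_p+u_{p+r})-\gamma_{\nu-1}(u_p)\Bigr)
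$$
*with probability at least $1-\lambda-2\varepsilon$. For the inner product $y=\sum_ia_ia_i'\ne0$, the same holds with $\nu$ in place of $\nu-1$ and $\kappa(a\circ a')$ in place of $\kappa(a)$, where $\circ$ is the entrywise product.*

*Proof.* For independent words, these bounds hold with probability at least $1-\lambda$ by [4, sects. 4.1 and 4.2]. Apply Theorem 2. $\square$

The same argument applies when the sums are embedded in a larger computation. The generator depends on that computation only through the total number of roundings.

## 5. Bound analysis

We first show that the backlog also gives a lower bound on the state, even for a generator designed for one particular algorithm.

**Theorem 3.** *For any algorithm, any supply, any generator with feedback and $\sigma$ bits of state, and any $\Delta>0$,*
$$
d_{\rm TV}(P,Q)\ge Q(\Lambda>\sigma+\Delta)-n^22^{-\Delta}.
$$

*Proof.* Let $\mathcal D$ be the support of $P$. Fix $i<j$ and a prefix $d_1,\dots,d_i$. The decisions $d_{i+1},\dots,d_j$ are determined by the state after step $i$ and the next $C_j-C_i$ fresh bits. At most $2^{\sigma+C_j-C_i}$ such continuations therefore occur in $\mathcal D$.

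A continuation for which
$$
\sum_{t=i+1}^j\Bigl(\log_2\frac1{q_t}-c_t\Bigr)>\sigma+\Delta \tag{9}
$$
has conditional $Q$-probability less than $2^{-\sigma-\Delta-(C_j-C_i)}$. The strings in $\mathcal D$ that satisfy (9) thus have total $Q$-probability at most $2^{-\Delta}$. Summing over at most $n^2$ pairs $(i,j)$ gives
$$
Q(\mathcal D^c)\ge Q(\Lambda>\sigma+\Delta)-n^22^{-\Delta},
$$
whereas $P(\mathcal D^c)=0$. $\square$

**Corollary 2.** *Fix $n$, $r$, $\sigma$, $0<\varepsilon<1$, and a supply. There is one oblivious generator, with $\sigma+\mathcal O(\log(nr/\varepsilon))$ bits of state, that has the following property. If some generator with feedback, $\sigma$ bits of state, and the same supply achieves distance $\delta$ for an algorithm, then the oblivious generator achieves distance at most $\delta+2\varepsilon$ for it. An explicit generator has this property with $\mathcal O((\sigma+r+\log(n/\varepsilon))\log n)$ bits of state.*

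*Proof.* Take $\Delta=\log_2(n^2/\varepsilon)$ and $\ell=\sigma+\Delta$. Theorem 3 gives $Q(\Lambda>\ell)\le\delta+\varepsilon$, and Theorem 1 applies. $\square$

**Remark 4.** Suppose that every decision equals $1$ with conditional probability $\phi$, and that $\rho<H_2(\phi)$. By the law of large numbers, $\Lambda\ge(H_2(\phi)-\rho-o(1))n$ with probability tending to $1$. Any generator with $o(n)$ bits of state then has $d_{\rm TV}(P,Q)\to1$. The rates in Theorem 2 and Remark 3 are therefore sharp.

Total variation is a demanding criterion, and one might hope that a lower rate still preserves the size of the errors. For oblivious generators and general algorithms, it does not.

**Theorem 4.** *Let $p\ge3$, and suppose that an oblivious generator uses $R<n$ random bits for $n$ roundings, seed included. There is a recursive summation of $a_0=2^p$ and $a_1,\dots,a_n\in\mathcal F$, in which each $a_t$ is a function of the earlier computed sums and $|a_t|\le5/2$ for $t\ge1$, such that*
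$$
|\mathbb E(\hat y-y)|\ge\frac{n-R}4 .
$$
*With independent words, the error of the same algorithm has mean zero and variance at most $n$. If $nu_p\le1/4$, then $\kappa(a)<2$ in every run, and the expected relative error with the generator is at least $(n-R)u_p/16$.*

*Proof.* At each step we choose $a_t$ so that the number to be rounded is either $2^p-1/2$, whose ulp is $g_t=1$, or $2^p+1$, whose ulp is $g_t=2$. The computed sums stay in $\{2^p-1,2^p,2^p+2\}$, so $a_t\in\{-5/2,-1,-1/2,1/2,1,2\}\subset\mathcal F$ for $t\ge1$.

With either choice, $d_t$ is the leading bit of $\omega_t$. The distribution of $d$ is thus the same for all strategies, and
$$
\hat y-y=\sum_{t=1}^ng_t(d_t-1/2). \tag{10}
$$

Let $\pi_t=P(d_t=1\mid d_1,\dots,d_{t-1})$, with $\pi_t=1/2$ on histories of probability zero. One strategy takes $g_t=2$ exactly when $\pi_t\ge1/2$, and another always makes the opposite choice. By (10), their expected errors differ by $\sum_t\mathbb E|\pi_t-1/2|$.

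The entropy of $d$ is at most $R$, so the chain rule gives
$$
R\ge\sum_t\mathbb E\,H_2(\pi_t)\ge n-2\sum_t\mathbb E|\pi_t-1/2| .
$$
The two expected errors differ by at least $(n-R)/2$, and one of them has magnitude at least $(n-R)/4$.

With independent words, the terms of (10) are martingale differences bounded by $1$. Finally, if $n\le2^{p-3}$, then $\frac34 2^p\le y<2^{p+1}$ and $\sum_t|a_t|\le\frac{21}{16}2^p$. The remaining claims follow. $\square$

The summands in Theorem 4 are adaptive, and computing them may be expensive. The theorem gives no lower bound for fixed data or for algorithms of limited computing power. The next bound does hold for fixed data.

**Proposition 1.** *For an oblivious generator with $\sigma$ bits of state, let $\mu=\min\{r,\sigma+1\}$. If $\mu<p$ and $n<2^{p-1}$, there are two fixed vectors of $n+1$ nonnegative floating-point numbers whose computed recursive sums always coincide, although their exact sums differ by $n2^{-\mu-1}$. In every run, one of the two has relative error at least $n2^{-\mu-3}u_p$.*

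*Proof.* The word $\omega_t$ takes at most $2^\mu$ values. For each of them, $\lfloor\theta+\omega_t\rfloor$ changes once as $\theta$ goes from $0$ to $1$. Among the $2^{\mu+1}$ pairs of consecutive multiples of $2^{-\mu-1}$ in $[0,1]$, some pair $a_t<a_t'$ therefore gives the same value for every possible word.

Start both sums at $2^{p-1}$. All the numbers being rounded have ulp equal to $1$, so the computed sums coincide at every step. The exact sums are below $2^p$ and differ by $n2^{-\mu-1}$. $\square$

**Remark 5.** These results refine the rule of thumb of [4]. In the range of Proposition 1, an error of order $\sqrt n\,u_p$ requires both the words and the state to have at least $(\log_2n)/2-\mathcal O(1)$ bits. The supply need not grow with $n$: one fresh bit per rounding is enough.

For example, take $n=2^{20}$, $r=10$, and $\varepsilon=2^{-10}$. The explicit generator has a register of $m=96$ bits and a seed of $228{,}384$ bits. It uses $1{,}276{,}960$ random bits in all, against $10{,}485{,}760$ for independent words. The probability of any event concerning the computed values changes by at most $2^{-9}$.

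## 6. Conclusions

The width of the words in limited-precision SR and the amount of fresh randomness are separate resources. A generator that never sees the data can produce words of any width from one fresh bit per rounding and a short seed, while changing the output distribution of any algorithm by only a prescribed small amount. No lower rate works for all algorithms. For an individual algorithm, the backlog determines the necessary state up to logarithmic terms, and a single oblivious generator matches generators with feedback to that accuracy.

The explicit construction is a proof of feasibility rather than a hardware design. Its constants have not been optimized, and we report no experiments. For $r=\mathcal O(\log n)$ and $1/\varepsilon$ polynomial in $n$, it uses $\mathcal O(\log^2n)$ bits of state, whereas Theorem 1(b) shows that $\mathcal O(\log n)$ bits suffice. We do not know an explicit generator that attains the smaller bound.
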